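# Frank-Wolfe Theorems for Fractional Programs with Several Ratios

Claude

*Autonomous unpublished manuscript*

We study the minimization, on a polyhedron, of a quadratic (possibly nonconvex) function plus $m$ linear ratios with positive denominators. We prove that such a function is bounded below as soon as it is bounded below on every feasible half-line. Its infimum is then attained at a point or approached along a polynomial curve of degree at most $d_m$, where $d_0,d_1,\dots=0,1,2,3,5,7,11,15,\dots$. This bound does not depend on the dimension and is optimal for every $m$. The case $m=0$ is the theorem of Frank, Wolfe and Eaves. For sums of $m$ quadratic-over-affine ratios, each bounded below, the optimal degree is $2^m-1$. Finally, we characterize the existence of minimizers for one such ratio. Deciding existence from rational data is shown to be $\mathrm P^{\mathrm{NP}}$-complete, both for one quadratic-over-affine ratio and for sums of any fixed number $m\ge2$ of linear ratios.

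*Keywords:* Frank-Wolfe theorem, sum of ratios, quadratic fractional programming, asymptotic analysis, existence of solutions, computational complexity.

*2020 Mathematics Subject Classification:* 90C32, 90C20, 90C26, 90C60.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a nonempty polyhedron, and let $q(x)=\frac12x^\top Ax+a^\top x+\alpha$ with $A$ symmetric. For $i=1,\dots,m$, let $h_i(x)=\langle a_i,x\rangle+\alpha_i$ and $g_i(x)=\langle b_i,x\rangle+\beta_i$, with $g_i>0$ on $K$. We consider the problem

$$\nu:=\inf_{x\in K}f(x),\qquad f(x):=q(x)+\sum_{i=1}^m\frac{h_i(x)}{g_i(x)}.\tag{1}$$

For $q=0$ this is the linear sum-of-ratios problem, one of the basic models of fractional programming (see [22]). For $m=0$ it is the quadratic programming problem.

In the latter case the behavior at infinity is completely understood. A finite infimum is attained (Frank and Wolfe [10]), and an infinite one is detected on a half-line (Eaves [9]). Attainment has been extended to sums of a compact set and a polyhedral cone [14, 18], to convex polynomial programs [4], and to problems with one convex quadratic [17] or convex polynomial [16] constraint.

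With a denominator, attainment fails, as $1/x$ on $[1,+\infty[$ shows. For one linear ratio, possibly with an added linear term, it is classical that half-lines describe the failure (see [7]). For one quadratic function divided by an affine one, Cambini, Carosi and Martein [6] treated semidefinite numerators and products of two affine functions. Lara [15] gave, for arbitrary quadratic numerators, a necessary condition and a stronger sufficient condition for existence. That extension of the Frank-Wolfe theorem is our starting point.

We ask what the Frank-Wolfe theorem becomes when there are several denominators. They may now grow at different speeds, and ratios tending to $+\infty$ may cancel ratios tending to $-\infty$. Define

$$d_0=0,\quad d_1=1,\quad d_2=2,\quad d_{m+2}=2d_m+1\ \ (m\ge1),\tag{2}$$

so that $d_{2j-1}=2^j-1$ and $d_{2j}=3\cdot2^{j-1}-1$ for $j\geq1$. Our results are the following.

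* In (1), either $f\to-\infty$ on a feasible half-line, or $\nu$ is finite and is the limit of $f$ along a feasible polynomial curve, possibly constant, of degree at most $d_m$ (Theorem 3.3). No convexity, sign or boundedness condition is imposed on the separate terms. The degree is optimal for every $m$, even with $q=0$ (Example 3.5).
* Consider $m$ quadratic-over-affine ratios, each of which is bounded below or has a convex numerator. Their maximum has a minimizing polynomial curve of degree at most $2^m-1$. So does their sum if all of them are bounded below. This degree is also optimal (Corollary 4.2 and Example 4.3).
* For one quadratic-over-affine ratio we obtain a necessary and sufficient condition for existence (Corollary 4.5). Deciding existence is $\mathrm P^{\mathrm{NP}}$-complete, and the same holds for sums of a fixed number $m\ge2$ of linear ratios (Theorem 5.1). For polynomial programs, NP-hardness of this question was proved in [1].

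Methods of algebraic geometry reach the asymptotic critical values of a polynomial along arcs containing negative powers of the parameter, with degree bounds exponential in $n$ (see [12]). A polynomial curve is much more rigid, since every polynomial that is bounded on it is constant on it. For instance, $x_1^2+(x_1x_2-1)^2$ has no minimizing polynomial curve. Our first result excludes this behavior in (1), and Example 4.6 shows that a single quadratic numerator can bring it back.

The paper is organized in the following way. Section 2 fixes the setting and decomposes unbounded sequences. Section 3 treats problem (1), and Section 4 treats nonlinear numerators. Section 5 is devoted to the complexity of the existence problem.

## 2. Preliminaries and basic definitions

Until the end of Section 4 we allow any feasible set of the form

$$K=C+D,\qquad C\ne\emptyset\text{ compact},\quad D\text{ a polyhedral convex cone}.\tag{3}$$

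This is the class considered by Kummer [14], and it contains all nonempty polyhedra. The set $K$ is closed, $K+D=K$, and its asymptotic cone is $K^\infty=D$. If $g(x)=\langle b,x\rangle+\beta$ is positive on $K$, then

$$\langle b,u\rangle\ge0\quad\forall\,u\in D,\qquad\inf_Kg=\min_Cg>0.\tag{4}$$

Every denominator in this paper is affine and positive on $K$.

A *polynomial curve in $K$* is a polynomial map $\gamma\colon\mathbb R\to\mathbb R^n$, possibly constant, with $\gamma(t)\in K$ for all large $t$. It is *minimizing* for a function $F$ if $F(\gamma(t))\to\inf_KF$ as $t\to+\infty$.

The degree of such a curve controls the size of approximate solutions. Suppose that $\inf_KF$ is finite and that $F\circ\gamma$ is a rational function for large $t$. Then $F(\gamma(t))-\inf_KF=O(1/t)$. Hence, as $\varepsilon\downarrow0$,

$$R(\varepsilon):=\inf\Big\{\|x\|:\ x\in K,\ F(x)\le\inf_KF+\varepsilon\Big\}=O(\varepsilon^{-\deg\gamma}).\tag{5}$$

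The next lemma iterates the retraction argument used for asymptotically linear sets [2, 5]. Successive directions of this kind also appear in second order asymptotic analysis [11] and in [8].

**Lemma 2.1.** *Every sequence in $K$ has a subsequence of the form*

$$x_k=y_k+\sum_{l=1}^rs_{lk}u_l,\qquad y_k\to y,\quad s_{1k}\to+\infty,\quad\frac{s_{l+1,k}}{s_{lk}}\to+\infty,\tag{6}$$

*where $r\ge0$, $y_k,y\in K$, $u_1,\dots,u_r\in D$ and $s_{lk}>0$.*

**Proof.** Write $D=W\mathbb R^N_+$ for a matrix $W$, and $x_k=c_k+W\lambda_k$ with $c_k\in C$ and $\lambda_k\in\mathbb R^N_+$. We may assume that $c_k$ converges. It suffices to obtain (6) for $\lambda_k$ in the set $\mathbb R^N_+$, with $s_{rk}/\|\lambda_k\|\to1$ when $r\ge1$. We use induction on $N$.

If $\lambda_k$ has a bounded subsequence, take $r=0$. Otherwise we may assume that $\|\lambda_k\|\to+\infty$ and $\lambda_k/\|\lambda_k\|\to\mu$. Set
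$$s_k:=\min\{(\lambda_k)_j/\mu_j:\ \mu_j>0\}.$$
Then $s_k/\|\lambda_k\|\to1$. The vector $\lambda_k-s_k\mu$ is nonnegative, has norm $o(s_k)$, and has a zero coordinate, which is the same along a subsequence. Apply the induction hypothesis to it, and add $s_k\mu$ as the last term. $\square$

## 3. Sums of linear ratios

In this section $f$ is the function in (1), and $K$ is as in (3).

### 3.1. Asymptotic flags

**Definition 3.1.** A *flag* is a tuple $\omega=(y,u_1,\dots,u_r)$ with $r\ge0$, $y\in K$ and $u_l\in D$. The *level* $\ell(i)$ of the $i$-th ratio is the largest $l$ with $\langle b_i,u_l\rangle>0$, and is $0$ if there is no such $l$. Put $I_l:=\{i:\ell(i)=l\}$. The *value* of $\omega$ is

$$V(\omega):=q(y)+\sum_{i\in I_0}\frac{h_i(y)}{g_i(y)}+\sum_{l=1}^r\sum_{i\in I_l}\frac{\langle a_i,u_l\rangle}{\langle b_i,u_l\rangle}.$$

For $1\le l\le j\le r$ and $x\in K$, define

$$S_{jl}(x):=\langle\nabla q(x),u_j\rangle+\sum_{\ell(i)<l}\frac{\langle a_i,u_j\rangle}{g_i(x)},\qquad c_{jl}:=\sum_{i\in I_l}\frac{\langle a_i,u_j\rangle}{\langle b_i,u_l\rangle}.$$

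The flag is *admissible* if

(F1) $u_j^\top Au_l=0$ for all $j,l$;

(F2) $S_{j1}(y)\le0$ for all $j$;

(F3) $c_{jl}\le0$ for all $1\le l<j\le r$.

Flags with $r=0$ are the points of $K$. They are admissible, and on them $V=f$.

A sequence of the form (6) determines a flag $\omega$. By (4),

$$g_i(x_k)=g_i(y_k)\ \ (i\in I_0),\qquad g_i(x_k)=s_{lk}\big(\langle b_i,u_l\rangle+o(1)\big)\ \ (i\in I_l,\ l\ge1).\tag{7}$$

If (F1) holds, then

$$f(x_k)=V(\omega)+\sum_{j=1}^rs_{jk}S_{jj}(x_k)+o(1).\tag{8}$$

Indeed, (F1) gives $\langle\nabla q(x_k),u_j\rangle=\langle\nabla q(y_k),u_j\rangle$ and $q(x_k)=q(y_k)+\sum_js_{jk}\langle\nabla q(x_k),u_j\rangle$. Therefore

$$f(x_k)-\sum_js_{jk}S_{jj}(x_k)=q(y_k)+\sum_{i=1}^m\frac{h_i(y_k)+\sum_{j\le\ell(i)}s_{jk}\langle a_i,u_j\rangle}{g_i(x_k)},$$

which tends to $V(\omega)$ by (7).

We now choose the speeds so that the sum in (8) is asymptotically nonpositive. A level that contains several ratios requires the gap of exponents below it to exceed all the gaps above it together.

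**Proposition 3.2.** *Let $\omega$ be an admissible flag. Delete the directions $u_l$ with $I_l=\emptyset$, and renumber the others as $u_1,\dots,u_r$, so that $r\le m$. There are integers $0=e_0<e_1<\dots<e_r\le d_m$ such that the curve*

$$\gamma(t)=y+t^{e_1}u_1+\dots+t^{e_r}u_r\tag{9}$$

*lies in $K$ for $t\ge0$ and satisfies $\lim_{t\to+\infty}f(\gamma(t))\le V(\omega)$.*

**Proof.** The deletion changes neither the grouping of the ratios into levels, nor the value, nor admissibility. Set $\delta_r:=0$ and, for $l=r,\dots,1$,

$$\delta_{l-1}:=\begin{cases}\delta_l+1,&\text{if }|I_l|=1,\\2\delta_l+1,&\text{if }|I_l|\ge2.\end{cases}$$

Put $e_l:=\delta_0-\delta_l$. For all $N\ge0$ we have $d_{N+1}\ge d_N+1$ and $d_{N+2}\ge2d_N+1$. Downward induction gives $\delta_l\le d_{|I_{l+1}|+\dots+|I_r|}$, and so $e_r=\delta_0\le d_m$.

By (F1) we have $S_{j1}(\gamma(t))=S_{j1}(y)$. Thus (8) becomes

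$$f(\gamma(t))=V(\omega)+\sum_{j=1}^rt^{e_j}\Big(S_{j1}(y)+\sum_{1\le l<j}T_{jl}(t)\Big)+o(1),\qquad T_{jl}(t):=\sum_{i\in I_l}\frac{\langle a_i,u_j\rangle}{g_i(\gamma(t))}.$$

Here $S_{j1}(y)\le0$ by (F2). If $|I_l|=1$, then $T_{jl}(t)$ has the sign of $c_{jl}$, so it is nonpositive by (F3).

If $|I_l|\ge2$, we use $g_i(\gamma(t))=\langle b_i,u_l\rangle t^{e_l}+O(t^{e_{l-1}})$ for $i\in I_l$. This gives

$$t^{e_j}T_{jl}(t)=c_{jl}\,t^{e_j-e_l}+O\big(t^{e_j+e_{l-1}-2e_l}\big).$$

The first term is nonpositive. The second tends to zero, because

$$e_j+e_{l-1}-2e_l\le e_r+e_{l-1}-2e_l=2\delta_l-\delta_{l-1}=-1.$$

Hence $\limsup f(\gamma(t))\le V(\omega)$. The limit exists in $[-\infty,+\infty]$ since $f\circ\gamma$ is rational. $\square$

### 3.2. A Frank-Wolfe theorem

For $x\in K$ and $u\in D$, put

$$S(x,u):=\langle\nabla q(x),u\rangle+\sum_{i:\ \langle b_i,u\rangle=0}\frac{\langle a_i,u\rangle}{g_i(x)}.$$

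Our main result reads as follows.

**Theorem 3.3.** *Let $f$ be as in (1) and $K$ as in (3), with all $g_i>0$ on $K$. The following assertions are equivalent:*

(a) *$f$ is bounded below on $K$.*

(b) *$f$ is bounded below on every half-line contained in $K$.*

(c) *$u^\top Au\ge0$ for all $u\in D$, and*
$$u\in D,\ u^\top Au=0\ \Longrightarrow\ S(x,u)\ge0\quad\forall\,x\in K.$$

*When they hold,*

$$\inf_Kf=\min\{V(\omega):\ \omega\text{ is an admissible flag}\},\tag{10}$$

*and $f$ has a minimizing polynomial curve of the form (9), with $r\le m$ and degree at most $d_m$.*

**Proof.** Clearly (a) implies (b). The expansion
$$f(x+tu)=\tfrac12t^2u^\top Au+tS(x,u)+O(1)\qquad(t\to+\infty)$$
shows that (b) implies (c).

Assume (c), and let $\nu:=\inf_Kf\in[-\infty,+\infty[$. Take a sequence of the form (6) with $f(x_k)\to\nu$, and let $\omega$ be its flag. We shall prove that $\omega$ is admissible and that $V(\omega)\le\nu$. This gives (a). It also gives (10) and the minimizing curve, because Proposition 3.2 yields $\nu\le\lim f(\gamma(t))\le V(\omega')$ for every admissible flag $\omega'$ and its curve $\gamma$.

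*Step 1: nonnegativity of the slopes.* Call $l\in\{1,\dots,r+1\}$ *flat* if $u_j^\top Au_{j'}=0$ for all $j,j'\ge l$. We claim that

$$l\text{ flat},\ l\le j\le r\ \Longrightarrow\ S_{jl}\ge0\ \text{ on }K.\tag{11}$$

For $\varepsilon>0$, let $u:=u_j+\varepsilon(u_l+\dots+u_r)\in D$. Then $u^\top Au=0$, and $\langle b_i,u\rangle=0$ exactly when $\ell(i)<l$. By (c),
$$0\le S(x,u)=S_{jl}(x)+\varepsilon\sum_{j'\ge l}S_{j'l}(x).$$
Letting $\varepsilon\downarrow0$ proves (11).

*Step 2: proof of* (F1). The index $r+1$ is flat. Suppose that $l+1$ is flat, with $l\ge1$. We show that $l$ is flat.

Put $z_k:=y_k+\sum_{j\le l}s_{jk}u_j$, so that $z_k/s_{lk}\to u_l$. For $j>l$, flatness gives $\langle\nabla q(x_k),u_j\rangle=\langle\nabla q(z_k),u_j\rangle$. Since the denominators are bounded away from zero,

$$S_{jj}(x_k)/s_{lk}\to u_l^\top Au_j\qquad(j>l).\tag{12}$$

Next write
$$q(x_k)=q(z_k)+\sum_{j>l}s_{jk}\langle\nabla q(x_k),u_j\rangle,\qquad h_i(x_k)=h_i(z_k)+\sum_{j>l}s_{jk}\langle a_i,u_j\rangle.$$
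We have $h_i(z_k)/g_i(x_k)=O(s_{lk})$. Also $s_{jk}/g_i(x_k)=O(1)$ for $j\le\ell(i)$, by (7). Therefore $f(x_k)=q(z_k)+\sum_{j>l}s_{jk}S_{jj}(x_k)+O(s_{lk})$, and so

$$\frac{f(x_k)}{s_{lk}^2}=\frac12u_l^\top Au_l+\sum_{j>l}\frac{s_{jk}}{s_{lk}}\cdot\frac{S_{jj}(x_k)}{s_{lk}}+o(1).$$

The upper limit of the left side is at most zero. On the right, the first term is nonnegative by (c). Every term of the sum is nonnegative by (11), since each $j>l$ is flat. Hence $u_l^\top Au_l=0$ and $S_{jj}(x_k)/s_{lk}\to0$ for $j>l$. By (12), $l$ is flat.

By downward induction, (F1) holds. In particular, (11) applies to all $1\le l\le j\le r$.

*Step 3: the value.* By (8) and (11), $\nu\ge V(\omega)$. Moreover, as $f(x_k)$ is bounded above,

$$0\le S_{jj}(x_k)=O(1/s_{jk})\qquad(1\le j\le r).\tag{13}$$

*Step 4: proof of* (F2) *and* (F3). By (F1) and (7), $S_{jj}(x_k)\to S_{j1}(y)$. Thus (13) gives $S_{j1}(y)=0$. For $1\le l<j$, relation (7) gives

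$$s_{lk}S_{jj}(x_k)=s_{lk}S_{jl}(x_k)+\sum_{l\le\ell(i)<j}\frac{s_{lk}\langle a_i,u_j\rangle}{g_i(x_k)}=s_{lk}S_{jl}(x_k)+c_{jl}+o(1).$$

The left side tends to zero by (13), and $S_{jl}(x_k)\ge0$ by (11). Hence $c_{jl}\le0$, and $\omega$ is admissible. $\square$

For $m=0$ the curve is constant, and we recover the theorems of Frank and Wolfe, Eaves and Kummer. For general $m$ we obtain the following.

**Corollary 3.4.** *Suppose that the equivalent assertions of Theorem 3.3 hold.*

(a) *$\operatorname{argmin}_Kf\ne\emptyset$ iff some $x\in K$ satisfies $f(x)\le V(\omega)$ for every admissible flag $\omega$ with $I_0\ne\{1,\dots,m\}$.*

(b) *If every $g_i$ is bounded on $K$, then $\operatorname{argmin}_Kf\ne\emptyset$.*

(c) *If every quotient $g_i/g_j$ is bounded on $K$, then the infimum is attained or is the limit of $f$ along a half-line.*

(d) *There are $\varepsilon$-optimal points of norm $O(\varepsilon^{-d_m})$ as $\varepsilon\downarrow0$.*

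**Proof.** Necessity in (a) follows from (10). For the remaining statements, take a flag $\omega$ attaining the minimum in (10).

If all ratios have level $0$, then $V(\omega)=f(y)$ and $y$ is optimal. This always happens in (b). Otherwise, the point $x$ in (a) is optimal.

In (c), all ratios have the same level, so the curve constructed in Proposition 3.2 has degree at most one. Finally, (d) follows from (5). $\square$

### 3.3. Optimality of the degree

**Example 3.5.** Given $m\ge1$, write $m=2N+\theta$ with $N\geq0$ and $\theta\in\{1,2\}$. Let $n:=N+\theta$ and $x_0:=1$. On $K:=\{x\in\mathbb R^n:1\le x_1\le\dots\le x_n\}$, consider the sum of $m$ linear ratios

$$f(x)=\sum_{l=1}^N\Big(\frac{x_n}{x_l}-\frac{x_n}{x_l+x_{l-1}}\Big)+\sum_{l=N+1}^n\frac{x_{l-1}}{x_l}.$$

Put $\rho_l:=x_n/x_l$, so that $\rho_n=1$ and $\rho_0=x_n$. The $l$-th bracket lies between $\rho_l^2/(2\rho_{l-1})$ and $\rho_l^2/\rho_{l-1}$. The terms of the second sum equal $\rho_l/\rho_{l-1}$. In particular, $f>0$.

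For $t\ge1$, choose $\rho_{l-1}=t\rho_l$ when $l>N$, and $\rho_{l-1}=t\rho_l^2$ when $l\le N$. This gives a feasible point with $f\le n/t$. Hence $\inf_Kf=0$.

Conversely, $f(x)\le\varepsilon$ forces $\rho_N\ge(2\varepsilon)^{-\theta}$, and $\rho_{l-1}\ge\rho_l^2/(2\varepsilon)$ for $l\le N$. Since $d_\theta=\theta$, the recursion (2) yields

$$x_n\ge(2\varepsilon)^{-d_m}.$$

By (5), every minimizing polynomial curve has degree at least $d_m$. Thus both the degree in Theorem 3.3 and the exponent in Corollary 3.4(d) are optimal. Notice that $f(x)\le\frac14$ already requires $x_n\ge2^{d_m}$, although all coefficients are $0$ or $\pm1$. $\square$

## 4. Quadratic fractional programming

We turn to ratios $f_i=h_i/g_i$ with nonlinear numerators. Convex polynomial numerators need no additional argument, so we include them. Fix an integer $p\ge1$. We call $f_i$ *regular* if $h_i$ is a polynomial of degree at most $p$ and one of the following holds:

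(A) $h_i$ is convex on $\mathbb R^n$;

(B) $\deg h_i\le2$ and $f_i$ is bounded below on $K$.

In this section the exponents are $e_0:=0$ and $e_{l+1}:=pe_l+1$. Thus $e_m=m$ for $p=1$, and $e_m=2^m-1$ for $p=2$.

### 4.1. Several ratios

The next theorem treats all ratios simultaneously. The way in which convex numerators are eliminated in its proof follows [4, 17].

**Theorem 4.1.** *Let $f_1,\dots,f_m$ be regular ratios on a set $K$ as in (3), and let $\{x_k\}\subseteq K$. There exist $r\le m$, $y\in K$ and $u_1,\dots,u_r\in D$ such that $\gamma(t)=y+\sum_{l=1}^rt^{e_l}u_l$ satisfies*

$$\lim_{t\to+\infty}f_i(\gamma(t))\le\limsup_{k\to\infty}f_i(x_k),\qquad i=1,\dots,m.\tag{14}$$

**Proof.** Call a ratio *inert* if it satisfies (B) and has a constant denominator. A ratio satisfying both (A) and (B) is treated as being of type (B). We prove the theorem with $r$ at most the number of ratios that are not inert.

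By Lemma 2.1 we may assume that $x_k$ has the form (6). We argue by induction on the number of directions in (6), for all finite families of regular ratios. If there are no directions, take $\gamma\equiv y$.

Otherwise, separate the last term and write $x_k=x_k'+s_ku$. Here $x_k'\in K$, $\|x_k'\|=o(s_k)$, and $x_k'$ has one direction fewer. Let $\lambda_i$ be the right side of (14), and discard the ratios with $\lambda_i=+\infty$. For the others, $h_i(x_k)/s_k$ is bounded above. Put $\tau_i:=\langle b_i,u\rangle\ge0$.

*Type* (A). Since $x_k/s_k\to u$, the asymptotic function of $h_i$ satisfies $\sigma_i:=h_i^\infty(u)<+\infty$. For every $x$ we have $h_i(x+tu)/t\to\sigma_i$ (see [2, Section 2.5]). A convex polynomial in $t$ with this property is affine, so
$$h_i(x+tu)=h_i(x)+t\sigma_i.$$
As $h_i$ has an affine minorant, $h_i(x_k)\ge s_k(\sigma_i-o(1))$. If $\tau_i=0$, then $g_i(x_k)=o(s_k)$, and $\lambda_i<+\infty$ forces $\sigma_i\le0$. This leaves three cases.

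1. If $\tau_i>0$, then $\sigma_i/\tau_i\le\lambda_i$. We remove $f_i$ from the family.
2. If $\tau_i=0$ and $\sigma_i<0$, we remove $f_i$.
3. If $\tau_i=\sigma_i=0$, then $f_i(x_k')=f_i(x_k)$. We keep $f_i$.

*Type* (B). After adding a constant to $f_i$, we may assume that $h_i\ge0$ on $K$. Then $h_i(x_k)/s_k^2\to0$, so the quadratic part of $h_i$ vanishes at $u$. Hence
$$h_i(x+tu)=h_i(x)+t\sigma_i(x),\qquad\sigma_i(x):=\langle\nabla h_i(x),u\rangle.$$
The affine function $\sigma_i$ is nonnegative on $K$, and $s_k\sigma_i(x_k')\le h_i(x_k)$. There are two more cases.

4. If $\tau_i>0$, then $\limsup\sigma_i(x_k')/\tau_i\le\lambda_i$. We replace $f_i$ by the inert ratio $\sigma_i/\tau_i$.
5. If $\tau_i=0$, then $f_i(x_k')\le f_i(x_k)$ and $0\le\sigma_i(x_k')\le f_i(x_k)g_i(x_k')/s_k\to0$. We keep $f_i$ and add the inert ratio $\sigma_i/1$.

Apply the induction hypothesis to the new family and the sequence $x_k'$. We obtain a curve $\gamma'$ with $r'$ directions. If only cases 3 and 5 occur, take $\gamma:=\gamma'$.

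Otherwise, the number of ratios that are not inert has decreased. We may therefore add one direction, and we set
$$\gamma(t):=\gamma'(t)+t^eu,\qquad e:=e_{r'+1}.$$
Both $h_i(\gamma'(t))$ and $g_i(\gamma'(t))$ are $O(t^{e-1})$. Thus $f_i(\gamma(t))$ tends to $\sigma_i/\tau_i$ in case 1 and to $-\infty$ in case 2. In case 3, $f_i\circ\gamma=f_i\circ\gamma'$.

In cases 4 and 5, the polynomial $\sigma_i\circ\gamma'$ is nonnegative for $t\ge0$ and has a finite limit, so it is constant. In case 4, $f_i(\gamma(t))$ tends to this constant divided by $\tau_i$, which is at most $\lambda_i$. In case 5 the constant is zero, and again $f_i\circ\gamma=f_i\circ\gamma'$. Hence (14) holds in every case. $\square$

**Corollary 4.2.** *Let $f_1,\dots,f_m$ be regular ratios on $K$. Let*
$$\Phi\colon\prod_{i=1}^m[\inf_Kf_i,+\infty]\to[-\infty,+\infty]$$
*be continuous and nondecreasing in each variable. Then $F:=\Phi(f_1,\dots,f_m)$ has a minimizing polynomial curve of degree at most $e_m$. In particular, this holds for $\max_if_i$, and for $\sum_if_i$ when every $f_i$ is bounded below.*

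**Proof.** Take a minimizing sequence on which each $f_i$ has a limit $\lambda_i\in[-\infty,+\infty]$. For the curve of Theorem 4.1, $\lim F(\gamma(t))\le\Phi(\lambda_1,\dots,\lambda_m)=\inf_KF$. $\square$

**Example 4.3.** Let $p=1$ or $p$ be even. On $K=[1,+\infty[^m$, take $f_i(x)=x_{i-1}^p/x_i$ with $x_0:=1$. This is a fractional form of Khachiyan's chain of inequalities (see [21]). The sum and the maximum of these ratios have infimum $0$. If either is at most $\varepsilon$, then $x_m\ge\varepsilon^{-e_m}$. By (5), the degree $e_m$ is optimal for both. $\square$

**Remark 4.4.** Corollary 4.2 allows additional constraints $c_j(x)\le0$, provided that each $c_j/1$ is regular and the feasible set is nonempty. Add the $c_j$ to the family in Theorem 4.1. A polynomial whose limit at $+\infty$ is nonpositive is eventually nonpositive, so the curve is eventually feasible. Each convex constraint raises $m$ by at most one. Quadratic constraint functions that are bounded below on $K$ are inert, and do not affect the degree. $\square$

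### 4.2. A single ratio

Let $f=h/g$, with $h(x)=\frac12x^\top Ax+a^\top x+\alpha$ and $g(x)=\langle b,x\rangle+\beta>0$ on $K$. With the convention $\inf\emptyset=+\infty$, define

$$Z:=\{u\in D:u^\top Au=0\},\qquad\nu_\infty:=\inf\Big\{\frac{\langle\nabla h(x),u\rangle}{\langle b,u\rangle}:\ x\in K,\ u\in Z,\ \langle b,u\rangle>0\Big\}.$$

The following statement closes the gap between the two conditions of [15, Theorem 4.1].

**Corollary 4.5.** *For $K$ as in (3), $\operatorname{argmin}_Kf\ne\emptyset$ iff the following assertions hold:*

(a) *$u^\top Au\ge0$ for all $u\in D$;*

(b) *$\langle\nabla h(x),u\rangle\ge0$ for all $x\in K$ and all $u\in Z$ with $\langle b,u\rangle=0$;*

(c) *$f(\bar x)\le\nu_\infty$ for some $\bar x\in K$.*

**Proof.** If (a) or (b) fails, then $f\to-\infty$ on a half-line. Each quotient in the definition of $\nu_\infty$ is the limit of $f(x+tu)$, so a minimizer satisfies (c).

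Conversely, (a)–(c) imply that $h-f(\bar x)g$ is bounded below on $K$, by Theorem 3.3 with $m=0$. By (4), $f$ is bounded below. Corollary 4.2 gives $y\in K$ and $u\in D$ with $f(y+tu)\to\inf_Kf$. As this limit is finite, $u\in Z$.

If $\langle b,u\rangle=0$, then $f(y+tu)$ is affine in $t$, hence constant, and $y$ is optimal. Otherwise $\inf_Kf\ge\nu_\infty\ge f(\bar x)$, and $\bar x$ is optimal. $\square$

### 4.3. The role of the assumptions

One numerator that is not affine already invalidates the curve statement of Theorem 3.3. The same example shows that, for sums, Corollary 4.2 needs the lower bounds even when all numerators are convex.

**Example 4.6.** For $s\in[0,\frac12]$, $x\ge1$ and $z\ge1$, let

$$f=\frac{2x^2}z+\frac{z-2x}{2(1-s)}+\frac{z+2x}{2(1+s)}+\frac{z+3}x-\frac z{x+1}+3s-z.$$

With $\kappa:=2-\frac1{1-s^2}\in[1-s,1]$ and $\theta:=\frac x{x+1}\in[1-\frac1x,1]$, this equals

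$$f=\frac{(zs-x)^2}{z(1-s^2)}+\kappa\frac{x^2}z+\theta\frac z{x^2}+3s+\frac3x.$$

The second and third terms add up to at least $2\sqrt{\kappa\theta}\ge2\kappa\theta\ge2-2s-2/x$. Hence $f\ge2+s+(zs-x)^2/z$. Along $(s,x,z)=(1/t,t,t^2)$ we have $f\to2$, so the infimum is $2$.

On a polynomial curve in the feasible set, $s$ is constant. If $s>0$, then $f\ge2+s$. If $s=0$, then $f\ge\max\{2+x^2/z,\ z/(2x^2)\}\ge11/5$. Thus no polynomial curve is minimizing. $\square$

Dimension-free bounds on the size of approximate solutions can also be lost.

**Example 4.7.** On $[0,\frac12]\times\mathbb R^n$, with $x_0:=1$, let

$$f(s,x)=s+\sum_{j=1}^n\frac{(x_{j-1}-sx_j)^2}{1-s^2}=s-\sum_{j=1}^nx_j^2+\frac{\sum_j(x_{j-1}-x_j)^2}{2(1-s)}+\frac{\sum_j(x_{j-1}+x_j)^2}{2(1+s)}.$$

This is a quadratic function plus two ratios with convex quadratic numerators. Taking $x_j=s^{-j}$ shows that its infimum is $0$.

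If $f\le\varepsilon\le\frac14$, then $s\le\varepsilon$ and $sx_j\ge x_{j-1}-\frac12$ for all $j$. By induction, $x_j\ge(2\varepsilon)^{-j}$. Hence $R(\varepsilon)\ge(2\varepsilon)^{-n}$. $\square$

## 5. The complexity of the existence problem

In this section $K$ is a nonempty polyhedron given by rational inequalities, and all coefficients are rational. As usual, $\mathrm P^{\mathrm{NP}}$ is the class of problems decidable in polynomial time with an NP oracle. We use four known facts.

* It is $\mathrm P^{\mathrm{NP}}$-complete to decide whether a Boolean formula in $\xi_1,\dots,\xi_n$ is satisfiable and its lexicographically largest satisfying assignment has $\xi_n=1$ [13].
* Deciding whether a rational quadratic function takes a nonpositive value on a rational polyhedron is in NP [24].
* A rational polyhedron is generated by points and directions of polynomial size [23, Theorem 10.2].
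* Real quantifier elimination takes polynomial time when the number of variables and the degrees are fixed [3].

**Theorem 5.1.** *Deciding whether $\operatorname{argmin}_Kf\ne\emptyset$ is $\mathrm P^{\mathrm{NP}}$-complete for each of the following classes, with affine denominators positive on $K$:*

(a) *$f$ is one ratio with a quadratic numerator;*

(b) *$f$ is a sum of $m$ linear ratios, for any fixed $m\ge2$.*

**Proof.** *Hardness.* Given a formula, first declare the all-zero assignment to be satisfying. This does not change the answer. With auxiliary variables $\xi_{n+1},\dots,\xi_N$, express the result by clauses of three literals, repetitions allowed.

Put $c_j:=2^{n-j}$ for $j\le n$, and $c_j:=0$ for $j>n$. Let $c^*\ge0$ be the maximum of $\langle c,\xi\rangle$ over the satisfying assignments. We must decide whether the maximizers have $\xi_n=1$.

Let $K$ be the polyhedron in the variables $(x,y,w,z)$ defined by

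$$w\ge1,\quad0\le x_j\le w,\quad y_{ij}\ge\max\{0,x_i+x_j-w\}\ \ (i<j),\quad z\ge\max\{0,1-x_n\},$$

and by one inequality for each clause: its three literals, written as $x_j$ or $w-x_j$, have sum at least $w$. Following the encoding idea of [19, 20], set

$$X:=\sum_j9^jx_j,\qquad Y:=\sum_j9^{2j}x_j+2\sum_{i<j}9^{i+j}y_{ij}.$$

With $M:=2^{n+2}9^{N+1}$, define

$$f_a:=\frac{M(wY-X^2)-\langle c,x\rangle+z}w,\qquad f_b:=\frac{M(w-X)-\langle c,x\rangle+z}w+\frac{M(Y-w)}{X+w}.$$

Write $\xi=x/w$, $\eta=y/w$ and $\pi=(wY-X^2)/w^2$. Then

$$f_a=Mw\pi-\langle c,\xi\rangle+\frac zw,\qquad f_b=\frac{M\pi}{1+X/w}-\langle c,\xi\rangle+\frac zw.$$

Let $\delta_j:=\min\{\xi_j,1-\xi_j\}$ and $\delta:=\sum_j\delta_j$. We have $\xi_j(1-\xi_j)\ge\delta_j/2$ and
$$\eta_{ij}-\xi_i\xi_j\ge-\min\{\xi_i\xi_j,(1-\xi_i)(1-\xi_j)\}\ge-\delta_j.$$
Therefore

$$\pi=\sum_j9^{2j}\xi_j(1-\xi_j)+2\sum_{i<j}9^{i+j}(\eta_{ij}-\xi_i\xi_j)\ge\sum_j9^{2j}\Big(\frac12-\frac14\Big)\delta_j\ge\delta.$$

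Moreover, $\langle c,\xi\rangle\le c^*+3\cdot2^n\delta$. This is clear if $\delta\ge\frac13$. If $\delta<\frac13$, it follows by rounding $\xi$. The rounded assignment is satisfying, because every clause has a literal of value at least $\frac13$.

Since $w\ge1$ and $1+X/w\le9^{N+1}$, both functions satisfy

$$f\ge-c^*+2^n\delta+z/w.$$

Take a maximizing assignment $\xi$, with $\eta_{ij}=\xi_i\xi_j$, $z=1$ and $w\to+\infty$. This shows that both infima equal $-c^*$.

At a minimizer we must have $\delta=0$, $z=0$ and $\langle c,\xi\rangle=c^*$, and $z=0$ forces $\xi_n=1$. Conversely, a maximizing assignment with $\xi_n=1$ gives a minimizer with $w=1$ and $z=0$. This proves hardness in (a) and, after adding zero ratios, in (b).

*Membership in* (a). We test the conditions of Corollary 4.5. One oracle call tests the first. Suppose that it holds.

Each $u\in Z$ then minimizes $v^\top Av$ on $D$. So $\langle Au,\cdot\rangle$ is nonnegative on $D$ and vanishes on the smallest face containing $u$. It follows that $Z$ is the union, over the faces $G$ of $D$, of the polyhedral cones $\{u\in G:Au\perp G\}$. These cones have generators of polynomial size. Let $U$ be the set of rational vectors of $Z$ within this size bound.

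For $u\in U$, the number $\mu(u):=\min_{x\in K}\langle\nabla h(x),u\rangle$ is finite and is computed by linear programming. By linearity in $u$, the second condition holds iff $\mu(u)\ge0$ for all $u\in U$ with $\langle b,u\rangle=0$. One oracle call tests this. If it holds, then

$$\nu_\infty=\min\{\mu(u)/\langle b,u\rangle:\ u\in U,\ \langle b,u\rangle>0\}.$$

This is $+\infty$ or a rational number of polynomial size, and binary search with the oracle finds it. If it is $+\infty$, the third condition holds. Otherwise, a last call decides whether $h-\nu_\infty g\le0$ somewhere on $K$.

*Membership in* (b). Fix a polynomial bound on the size of a set of generators of $K$. A *cell* is a set $\operatorname{conv}E+\operatorname{cone}U$, where $\emptyset\ne E\subseteq K$ and $U\subseteq D$ consist of rational vectors within this bound, and $|E|+|U|\le2m+1$.

The function $f$ depends only on $(h_i(x),g_i(x))_i\in\mathbb R^{2m}$. By Carathéodory's theorem, every value of $f$ is taken on a cell. There are finitely many cells. Thus $\nu=\inf_Kf$ is the least of their infima, and it is attained iff it is attained on a cell.

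The problem on a cell has a fixed number of variables and a fixed degree. By quantifier elimination, we can compare its infimum with a rational number, and test attainment, in polynomial time. Moreover, a finite infimum is an algebraic number of bounded degree and polynomial bit size. By root separation [3], there is a polynomially bounded $L$ such that finite cell infima lie in $[-2^L,2^L]$, and distinct ones differ by more than $2^{-L}$.

We first ask whether some cell has infimum $-\infty$, and reject if so. Otherwise, binary search gives a rational $\lambda$ with $\nu\le\lambda<\nu+2^{-L}$. We accept iff some cell has an attained infimum not exceeding $\lambda$. Each of these questions is in NP. $\square$

**Remark 5.2.** For quadratic programs, the proof of (a) shows that nonexistence has a certificate checkable in polynomial time, namely a half-line. By Theorem 5.1, neither existence nor nonexistence has such certificates in general for one quadratic-over-affine ratio, or for two linear ratios, unless $\mathrm{NP}=\mathrm{coNP}$. $\square$
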